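# Optimal Plans in Hostile Environments Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Routing Plan problem of Kaczmarczyk, Schierreich, Tanujaya, and Xu (2026), $m$ identical agents cross an $n$-vertex graph containing traps. After each elimination, a trap is harmless for a known reload time. The first theorem of that work asserts that the maximum number of agents can always be saved in $\operatorname{poly}(n,m)$ rounds. We show that this is false if reload times may be exponentially large, as they may be when written in binary. We construct planar graphs of maximum degree 3 and bounded pathwidth, with $n=\Theta(m^2)$, on which one agent can be saved, but only in $2^{\Omega(m)}$ rounds.

We then prove that $O(2^m mn)$ rounds always suffice, and so do $O(m(n+c_{\max}))$ rounds, where $c_{\max}$ is the largest reload time. Our examples attain the latter bound up to a constant factor, for $c_{\max}$ ranging from $\Theta(n)$ to $2^{\Theta(m)}$. Finally, we show that the problem, with agents listed explicitly, remains in NP. The positive results use the fact that the formal model lets the planner give up an agent. The lower bound holds with or without this option.

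## 1 Introduction

A relief column must cross a region watched by patrols. A patrol that captures a vehicle is busy for a known period, and other vehicles can then slip past it. Suppose that one patrol is busy now but will return during the last leg of the journey. The column can spare a vehicle today. It cannot spare one later, because the checkpoints ahead are too narrow to carry a reserve through. It should therefore halt, wait for the patrol to return, and lose the vehicle now. How long can such halts take in total?

Kaczmarczyk et al. [4] model this kind of task as the Routing Plan problem. Their Theorem 1 states that long halts are never needed: whatever the reload times, some optimal plan has length polynomial in the numbers of vertices and agents. From this they derive membership in NP, and they contrast their model with the game *Lemmings*, where solutions can be exponentially long.

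We show that halts can force one another. A halt near the end of the journey lengthens the period that an earlier patrol must be kept busy, and this forces an earlier and longer halt. A constant number of additional agents is enough to double the length of the journey.

**Our Contribution.** We determine how long optimal plans must be in the worst case. Throughout, a trap starts reloading when it eliminates an agent (see Remark 1).

- **Lower bound (Theorem 1).** There are planar instances of maximum degree 3 and bounded pathwidth, with $n=\Theta(m^2)$, in which saving even one agent is possible but takes $\Omega(m(n+c_{\max}))$ rounds. Here $c_{\max}$ can be chosen, up to a constant factor, anywhere between $\Theta(n)$ and $2^{\Theta(m)}$. At the upper end, this refutes [4, Theorem 1].
- **Upper bounds (Theorem 2).** If agents may be given up, as the formal model permits, then some optimal plan has length $O(\min\{m(n+c_{\max}),\,2^m mn\})$. For $n$ polynomial in $m$ and at least a suitable multiple of $m^2$, the worst case is thus $2^{\Theta(m)}$. Polynomial length suffices if the reload times are polynomially bounded or take a constant number of values.
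- **Membership in NP (Theorem 3).** In the same model, with agents listed explicitly and binary reload times, optimal plans have polynomial-size descriptions. Hence [4, Theorem 2] survives, with a different proof.

Statements marked with ★ are proved in Appendix A.

## 2 Related Work

**Routing Past Traps.** To our knowledge, the only earlier bound on plan length in this model is that of [4], which allows $(2m+n)^2$ rounds between consecutive eliminations. Its proof contracts a long uneventful period and replays the rest of the plan [4, Lemma 2]. After the contraction, an agent that was due to be eliminated may find its trap still reloading, and the proof counts its survival as a gain. However, that trap now misses a restart. It can become active during a later passage that used to be safe. Our construction exploits this effect. It borrows from [4] the chains of traps with decreasing reload times, called destruction gadgets there.

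**Multi-Agent Path Finding.** Without traps, solvable instances on undirected graphs have short solutions: cubic for labeled pebbles [5] and linear for interchangeable agents [7]. Our upper bounds use the routing theorem of Alon, Chung, and Graham [1] for the periods in which no trap interferes.

**Video Games.** Cormode [2] claimed that solvable levels of *Lemmings* have polynomially long solutions, and Forišek [3] disproved this with levels that require exponentially long waiting. Lemmings walk on their own. Our agents are fully controlled, so the delay needs a different cause. Viglietta [6] placed restricted versions of the game in NP by recording time-stamped snapshots and compressing the periods between them. We use that idea in Theorem 3.

## 3 The Model

An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, called the *topology*, distinct vertices $s$ and $t$, a set of $m$ agents, called *assets*, and a set $R\subseteq V\setminus\{s,t\}$ of *traps*. Each trap $r$ has a positive integer *reload time* $c(r)$. We write $[x]=\{1,\dots,x\}$.

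A *plan* $\rho$ gives every asset a location in $V\cup\{\dagger\}$ at each time $0,1,2,\dots$, where $\dagger$ stands for elimination. A *round* leads from one time to the next.

All traps are initially *active*. A trap $r$ is *triggered* at time $u$ if it is active and occupied at that time, whether its occupant has just arrived or was waiting there. It is then *inactive* at times $u+1,\dots,u+c(r)$ and active again at time $u+c(r)+1$. A plan is *valid* if the following hold.

1. All assets start at $s$. No asset returns to $s$ or leaves $t$ or $\dagger$.
2. In each round, an asset stays, follows an edge, or moves to $\dagger$. The occupant of a triggered trap must move to $\dagger$.
3. No vertex other than $s$ and $t$ holds two assets at once.
4. All assets are at $t$ or $\dagger$ at some finite time. The first such time is the *length* of the plan. In every round before it, some asset changes its location.

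An asset is *saved* if it reaches $t$. Routing Plan asks whether a valid plan saves at least $k$ assets.

**Remark 1.** Our reload rule is the one described in the text of [4], shown in its Example 1, and used in its reductions. Read literally, formal condition 5 of [4] says something else: any visit, even a harmless one, keeps a trap inactive. This cannot be intended. A single file of assets on a path with the fewest traps would then lose exactly one asset per trap, which is optimal, and the problem would be trivial.

**Remark 2.** The formal conditions of [4], like ours, let an asset move to $\dagger$ without triggering a trap. We call this *giving up* the asset. Theorems 2 and 3 use this option. Theorem 1 holds with or without it, because the successful plan that we exhibit gives up no asset.

## 4 The Necessity of Long Plans

**Theorem 1.** *For all integers $h\ge1$ and $0\le g\le h$, there is an instance with*
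$$m=\Theta(h),\qquad n=\Theta(h^2),\qquad c_{\max}=\Theta(h2^g+h^2),$$
*whose topology is planar and has maximum degree 3 and bounded pathwidth, with the following property. Some valid plan saves an asset, and every such plan has length $\Omega(m\,c_{\max})$. In particular, for $g=h$, every such plan has length $2^{\Omega(m)}$.*

We build an instance from a combinatorial pattern, which we call a layout. We analyze all layouts at once and choose a particular one at the end of the section.

### Construction

Let $N=3d$ with $d\ge1$. A *layout* is a partition of $[N]$ into $d$ triples $(a,a+1,e)$ with $a+1<e\le a+9$. We call the three indices of a triple its *drop-off*, *refill*, and *pick-up*. Let $\lambda_j$ be $4$, $2$, or $-1$ according to whether $j$ is a drop-off, a refill, or a pick-up. Put
$$C=111,\quad D=(2C+1)N+5d,\quad m=2D+1,\quad W=20Cm,\quad L=100W.$$
Define $M_1=m$ and $M_{j+1}=M_j-(2C+1)-\lambda_j$, so that $M_{N+1}=D+1$.

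The *spine* of the topology is the path
$$s,\ \text{station }1,\ \text{road }1,\ \dots,\ \text{station }N,\ \text{road }N,\ \text{tail},\ t.$$

- *Station $j$* consists of $C$ *entry traps*, followed by a trap called *hub $j$*, followed by $C$ *exit traps*. The $i$-th entry trap has reload time $M_j-i$. The hub and the exit traps have reload time $m$.
- Each *road* consists of $L$ vertices without traps.
- The *tail* consists of $D$ traps with reload time $m$.

For each triple we add two traps off the spine, a *post* $p$ and its *gate*. We denote the triple by $(a(p),a(p)+1,e(p))$. The gate has reload time 1 and is adjacent to $p$ and to hubs $a(p)$ and $a(p)+1$. The post is also adjacent to hub $e(p)$.

```
 ... ── hub a ── ... ── hub a+1 ── ... ── hub e ── ...
           \             /                  |
            └── gate ───┘                   |
                  └────────── post ─────────┘
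```

The reload times of the posts are defined from right to left:
$$c(p)=\frac L2+\sum_{j=a(p)+1}^{e(p)-1}\Delta_j,\qquad\text{where}\quad \Delta_j=\begin{cases}c(p')&\text{if } j=a(p')\text{ for a post }p',\\ L&\text{otherwise.}\end{cases}\tag{1}$$
In particular, $c(p)\ge 3L/2$ and $\Delta_j\ge L$.

**Proposition 1.** *For every layout, some valid plan saves an asset, and every such plan has length at least $\frac{24}{25}\sum_{j=1}^{N-1}\Delta_j$.*

### Conception

The assets travel as one convoy, which has size $M_j$ on reaching station $j$. The entry traps prevent a larger convoy from passing cheaply, so no reserve can be carried forward. The convoy can only reach the required size by collecting an asset from each post. For the same reason, the post must already be occupied when the convoy leaves the drop-off.

By (1), one reload period of a post covers the trip from its refill to its pick-up. It does not cover the trip from its drop-off to its pick-up. The post must therefore be triggered a second time, and the refill is the last opportunity to replace the victim. So the convoy has to wait on road $a(p)$ for almost a full reload period. This wait is part of the trip that earlier posts must cover.

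### Correctness

**Lemma 1.** *There is a valid plan $\rho^*$ that saves one asset and gives up none.*

*Proof.* The assets leave $s$ in consecutive rounds and advance in single file, without gaps. Each trap of the spine eliminates the current leader. We maintain that $M_j$ assets reach station $j$. Its $i$-th entry trap then receives $M_j-i+1$ assets at consecutive times, so all but the first pass. The other traps of the spine receive at most $m$ assets at consecutive times, so the same holds for them.

Let $H_j$ be the time at which the last of these $M_j$ assets stands on hub $j$. Consider a post $p$, and write $a=a(p)$, $e=e(p)$, and $c=c(p)$.

- *Drop-off.* The last four assets turn from hub $a$ into the gate, which eliminates the first and the third. The second triggers $p$ at time $H_a$. The fourth reaches $p$ at time $H_a+2$ and stays there. It triggers $p$ again at time $H_a+c+1$.
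- *Refill.* The last two assets turn from hub $a+1$ into the gate, which eliminates the first. The second reaches $p$ at time $H_{a+1}+2$ and stays there.
- *Pick-up.* The asset on $p$ moves to hub $e$ at time $H_e+1$ and becomes the last asset of the convoy.

Thus $M_{j+1}$ assets leave station $j$ without gaps.

If the convoy does not pause, then $H_{j+1}-H_j=L+2C+1-\lambda_j$, which lies in $[L,L+m]$. It pauses only on the roads $a(p)$, at a moment when it lies wholly on the road and has a free road vertex ahead. During the pause the leader steps forward and back, which satisfies condition 4. We choose the even duration of the pause so that $H_{a+1}-H_a\in\{c,c+1\}$.

Consequently, $H_{j+1}-H_j\le\Delta_j+m$ for all $j<N$, and (1) gives
$$H_e-H_{a+1}\le c-L/2+8m\le c.$$
The asset left at the refill therefore occupies $p$ only at times in $[H_a+c+2,\,H_a+2c+1]$. At these times $p$ is inactive and holds no other asset. Finally, $D+1$ assets enter the tail, and one of them reaches $t$. ∎

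Now fix any valid plan $\rho$ that saves an asset. We make no assumption on how its assets move.

A *finisher* is an asset that is saved or is eliminated in the tail. Every trap of the tail separates $s$ from $t$ and must be triggered. So there are at least $D+1$ finishers, and at most $D$ other assets.

Each trigger of a gate eliminates a non-finisher and permits at most one safe visit. Hence some finisher never visits a gate. We fix one and call it the *pilot*. Without the gates, the posts are leaves. The pilot therefore visits all stations and roads, and its first visits to their vertices occur in the order of the spine. In particular, every trap of every station is triggered.

Let *zone $j$* consist of station $j$ and road $j$, together with $p$ and its gate if $j=a(p)$. Let $2C+1+x_j$ be the number of assets eliminated in zone $j$, so $x_j\ge0$. Put $\nu_j=5$ if $j$ is a drop-off and $\nu_j=0$ otherwise. As at most $D$ assets are eliminated in the zones,
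$$\sum_{j=1}^N(x_j-\nu_j)\le0.\tag{2}$$

Call station $j$ *clean* if $x_j<C$. A clean station has an entry trap and an exit trap that are each triggered exactly once. Fix such traps $\alpha_j$ and $\beta_j$, and let $\theta_j$ be the time at which $\alpha_j$ is triggered. The pilot first visits $\alpha_j$ during $[\theta_j,\theta_j+m]$. Thus, whenever stations $j$ and $j+1$ are clean,
$$\theta_{j+1}-\theta_j\ge L-m.\tag{3}$$

The next lemma shows that savings made in early zones cannot accumulate to pay for large losses later.

**Lemma 2.** *Let $j\in[N]$. If $x_i\ge\nu_i$ for all $i>j$, then every station $i\ge j-9$ is clean.*

*Proof.* Put $Y_j=\sum_{i>j}(x_i-\nu_i)$. We first show by induction, without using the hypothesis of the lemma, that $Y_j\le55$ for $0\le j\le N$. The case $j=0$ is (2). For $j\ge1$, let $j'=\max\{0,j-10\}$ and $I=\{j'+1,\dots,j\}$. If $\sum_{i\in I}x_i\ge50$, then $Y_j\le Y_{j'}\le55$.

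Otherwise, station $j$ is clean. The gates of the posts with $a(p)<j\le e(p)$ lie in the zones indexed by $I$, so they are triggered fewer than 50 times in total. These gates and $\alpha_j$ separate $s$ from the part of the spine beyond $\alpha_j$ and from all zones after $j$. At most $c(\alpha_j)+50$ assets pass this separator.

Let $b$ be the number of station traps beyond $\alpha_j$. Counting the finishers and the assets eliminated behind the separator gives
$$D+1+b+\sum_{i>j}x_i\ \le\ c(\alpha_j)+50\ =\ D+1+b+\sum_{i\ge j}\lambda_i+50,$$
where the equality follows from the definition of $M_j$.

Each post with $a(p)>j$ contributes 5 to $\sum_{i\ge j}\lambda_i$. At most one post has $a(p)\in\{j-1,j\}$, and it contributes at most 5. The other posts contribute at most 0. So $\sum_{i\ge j}\lambda_i\le5+\sum_{i>j}\nu_i$, and $Y_j\le55$ follows.

Now assume the hypothesis of the lemma. The terms of $Y_{j'}$ with index above $j$ are nonnegative, and each of the at most ten others is at least $-5$. Hence $x_i-\nu_i\le55+50$ for every $i>j'$, and so $x_i\le110<C$. ∎

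For an edge of the spine, let $f$ be the number of its traversals toward $t$ minus the number toward $s$ under $\rho$. For a clean station $j$, let $\mathrm{in}_j$ be the spine edge just before $\alpha_j$, and let $\mathrm{out}_j$ be the one just after $\beta_j$. Let $P_j$ be the subpath from $\alpha_j$ to $\beta_j$, and let $|P_j|$ be its number of vertices. Define
$$\mu_j=f(\mathrm{in}_j)-f(\mathrm{out}_j)-|P_j|.$$
This is the net number of assets left behind at $P_j$, beyond one per trap. The corresponding quantity for $\rho^*$ is $\lambda_j$.

**Lemma 3.** *Let $p$ be a post, write $a=a(p)$ and $e=e(p)$, and suppose that stations $a,\dots,e$ are clean.*

1. *We have $\mu_e\ge-1$.*
2. *If $\mu_e=-1$ and $\theta_e-\theta_a\ge c(p)+6W$, then $\mu_{a+1}\ge2$.*
3. *If, in addition, $\mu_{a+1}=2$, then $\mu_a\ge4$, $x_a\ge5$, and $\theta_{a+1}-\theta_a\ge c(p)-4W$.*

*Proof.* Let $Z$ consist of $P_a$, $P_{a+1}$, $P_e$, the post $p$, and its gate. The only edges leaving $Z$ are $\mathrm{in}_j$ and $\mathrm{out}_j$ for $j\in\{a,a+1,e\}$. We first show that these three pairs of edges are used in separate periods.

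Call a time *calm* if the three stations and the gate are unoccupied and $p$ is not triggered. The three zones see at most $9C$ triggers, and each accounts for at most $m+1$ times that are not calm. So fewer than $W$ times are not calm.

Let $j\in\{a,a+1,e\}$. The pilot first visits each trap of $P_j$ at a time no earlier than $\theta_j$, and that trap was triggered at most $m$ rounds before the visit.

If $j\ne e$, then the third neighbor of hub $j$ is a gate, which the pilot avoids. So the pilot stays in station $j$ from its last visit to $\alpha_j$ before reaching $\beta_j$ until it reaches $\beta_j$. None of these times is calm, so it reaches $\beta_j$ before time $\theta_j+m+W$.

Define $J_j=(\theta_j-W,\theta_j+2W)$ for $j\ne e$, and $J_e=(\theta_e-W,\infty)$. Since $\alpha_j$ and $\beta_j$ are triggered only once, we obtain two facts:

- $\alpha_j$ and $\beta_j$ are occupied only at times in $J_j$;
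- every trap of $P_j$ is triggered at some time in $J_j$.

Choose calm times
$$z_1\in(\theta_a+2W,\theta_a+3W],\quad z_2\in(\theta_{a+1}+2W,\theta_{a+1}+3W],\quad z_3\in[\theta_e-2W,\theta_e-W).$$
By (3), they are ordered as $J_a<z_1<J_{a+1}<z_2<z_3<J_e$. At time $z_i$, only $p$ can be occupied in $Z$. Let $o_i\in\{0,1\}$ be the number of assets on it. Let $y_1$ count the triggers of $p$ and its gate before $z_1$, and let $y_2$ count those between $z_1$ and $z_2$.

We count the assets in $Z$ before $z_1$, between $z_1$ and $z_2$, and after $z_3$. This gives
$$\mu_a\ge o_1+y_1,\qquad \mu_{a+1}\ge o_2-o_1+y_2,\qquad \mu_e\ge-o_3.\tag{4}$$
The last inequality proves part 1.

Assume the hypotheses of part 2. Then $o_3=1$. No asset enters $Z$ between $z_2$ and $z_3$, so $o_2=1$ and $p$ is not triggered during $[z_2,z_3]$. At time $z_3$ the post is occupied but not triggered, so it is inactive. Its most recent trigger time $u$ therefore satisfies $u<z_2$ and
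$$u\ge z_3-c(p)\ge\theta_a+4W>z_1.$$

Thus two different assets stand on $p$ during $(z_1,z_2]$: the one eliminated at time $u$ and the one present at time $z_2$. Until $z_3$, the set $P_e\cup\{p\}$ can be entered only through the gate, and it holds $o_1$ assets at time $z_1$. Hence at least $2-o_1$ assets pass the gate between $z_1$ and $z_2$. Each needs its own trigger of the gate one round earlier. These triggers occur after $z_1$, since $z_1$ is calm. So $y_2\ge3-o_1$, and (4) gives $\mu_{a+1}\ge4-2o_1\ge2$. This proves part 2.

If $\mu_{a+1}=2$, then $o_1=1$, so $p$ was also triggered at some time $u'<z_1$. The asset eliminated then and the asset present at $z_1$ both came through the gate. Hence $y_1\ge3$, which gives $\mu_a\ge4$ and $x_a\ge y_1+y_2\ge5$.

Finally, $Z$ is empty before $J_a$, so $u'>\theta_a-W$. Two triggers of $p$ are more than $c(p)$ rounds apart, and therefore
$$\theta_{a+1}+3W>u>u'+c(p)>\theta_a-W+c(p).$$
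This proves part 3. ∎

*Proof of Proposition 1.* Lemma 1 provides a plan. For the lower bound, let $\varphi$ be the value of $f$ under $\rho$ minus its value under $\rho^*$. We prove for $j=N,N-1,\dots,1$ that station $j$ is clean and that
$$\varphi(\mathrm{in}_j)=0,\qquad \mu_j=\lambda_j,\qquad x_j\ge\nu_j,\qquad \theta_{j+1}-\theta_j\ge\Delta_j-4W,\tag{5}$$
where the last inequality is omitted for $j=N$.

Suppose that this holds for all indices above $j$. By Lemma 2, all stations from $j-9$ onward are clean. In particular, Lemma 3 applies to the post $p$ whose triple $(a,a+1,e)$ contains $j$.

If $j<N$, then $\varphi(\mathrm{in}_{j+1})=0$. If $j=N$, then $\varphi\ge0$ on the edge entering the tail, because there are at least $D+1$ finishers. No hub lies between $\mathrm{out}_j$ and this later edge. Every trap in between eliminates at least one asset under $\rho$, whereas $\rho^*$ loses exactly one asset per trap there. Hence $\varphi(\mathrm{out}_j)\ge0$.

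On the other hand, $\alpha_j$ is triggered once, so it is entered at most $c(\alpha_j)+1$ times. The plan $\rho^*$ attains this number, so $\varphi(\mathrm{in}_j)\le0$. It follows that
$$\mu_j-\lambda_j=\varphi(\mathrm{in}_j)-\varphi(\mathrm{out}_j)\le0.$$
The first two statements of (5) will follow once we show $\mu_j\ge\lambda_j$. If $j$ is not a drop-off, then $\nu_j=0$ and $\Delta_j=L$, so the last two statements follow from $x_j\ge0$ and (3). We distinguish three cases.

- *Case $j=e$.* Part 1 of Lemma 3 gives $\mu_j\ge-1$.
- *Case $j=a+1$.* By induction, $\mu_e=-1$. Apply (3) to the first two gaps between $\theta_a$ and $\theta_e$, and (5) to the remaining ones. There are at most nine gaps, so
$$\theta_e-\theta_a\ge L+\sum_{i=a+1}^{e-1}\Delta_i-36W=c(p)+14W.$$
Part 2 gives $\mu_j\ge2$.
- *Case $j=a$.* The previous step established the hypotheses of part 3. That part gives $\mu_j\ge4$ and the last two statements of (5).

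This completes the induction. Since $\Delta_j\ge100W$, the length of $\rho$ is at least
$$\theta_N-\theta_1\ge\sum_{j<N}(\Delta_j-4W)\ge\tfrac{24}{25}\sum_{j<N}\Delta_j.\qquad∎$$

*Proof of Theorem 1.* For a post $p$, write $p^+$ for its drop-off followed by its refill, and $p^-$ for its pick-up. We use posts $p_1,\dots,p_{2h+1}$, and posts $q_\ell$ for $2h-g<\ell\le2h$. The layout is
$$p_1^+\,X_1X_2\cdots X_{2h}\,p_{2h+1}^-,\qquad X_\ell=\begin{cases}p_{\ell+1}^+\,p_\ell^-&\text{if }\ell\le2h-g,\\ q_\ell^+\,p_{\ell+1}^+\,q_\ell^-\,p_\ell^-&\text{otherwise.}\end{cases}$$
Each post spans at most ten stations, as required. There are $\Theta(h)$ posts, so $m$ and $L$ are $\Theta(h)$, and $n=\Theta(h^2)$.

The maximum degree is 3. At most three posts span any edge of the spine. Sweeping along the spine while keeping these posts and their gates in the bag gives a path decomposition of bounded width.

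For planarity, draw the spine on a line. Draw $p_\ell$, $q_\ell$, and their gates above the line for odd $\ell$, and below it for even $\ell$. The stations of $q_\ell$ lie between the refill and the pick-up of $p_\ell$, and $p_{\ell+2}^+$ comes after $p_\ell^-$. So no edges need to cross.

By (1), we have $c(p_{2h+1})=\Theta(L)$ and
$$c(p_\ell)=\begin{cases}c(p_{\ell+1})+\Theta(L)&\text{if }\ell\le2h-g,\\ c(q_\ell)+c(p_{\ell+1})+\Theta(L)=2c(p_{\ell+1})+\Theta(L)&\text{otherwise,}\end{cases}$$
where each $\Theta(L)$ term lies between $L$ and $9L$. Hence $c(p_{2h-g+1})=\Theta(2^gL)$, and $c(p_\ell)=\Theta((2^g+h)L)$ for every $\ell\le\lceil h/2\rceil$.

The largest reload time is $c(p_1)=\Theta(h2^g+h^2)$. Thus $\Omega(m)$ of the numbers $\Delta_j$ are $\Omega(c_{\max})$, and Proposition 1 finishes the proof. ∎

## 5 Limits of Delay

We now show that Theorem 1 is tight. A *configuration* records the occupied vertices and the numbers of assets at $s$ and $t$. Assets are interchangeable, so parts of plans can be joined whenever their configurations and trap states agree.

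**★ Lemma 4.** *Let $U\subseteq V\setminus\{s,t\}$, and ignore any traps in $U$. Suppose that one configuration can be reached from another within $G[U\cup\{s,t\}]$, with no eliminations and with $z$ assets leaving $s$. Then it can be reached in at most $z+8n$ rounds, in each of which some asset moves. If no asset leaves $s$ or enters $t$, then $3n$ rounds suffice.*

**Theorem 2.** *Suppose that assets may be given up, and let $\delta$ be the number of distinct reload times. If a valid plan saves $k$ assets, then so does a valid plan of length at most*
$$\min\{\,20mn+m\,c_{\max},\quad 20mn\cdot2^m,\quad 20mn\cdot(m+1)^\delta\,\}.$$

*Proof.* Fix a plan $\rho$ that saves $k$ assets. Let $c_1<\dots<c_r$ be the distinct reload times of the traps it triggers. Let $w_j$ be the total number of triggers of traps with reload time $c_j$, so $\sum_jw_j\le m$. Put $T_0=20mn$ and $T_j=T_{j-1}+w_jc_j$.

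Let $i\ge0$ be the least index such that $i=r$ or $c_{i+1}\ge T_i$. For $1\le j\le i$ we have $c_j<T_{j-1}$, and hence $T_j\le(1+w_j)T_{j-1}$. Therefore
$$T_i\le T_0\prod_j(1+w_j)\le T_0\min\{2^m,(m+1)^\delta\}.$$
Also $T_i\le T_0+m\,c_{\max}$. It suffices to find a plan of length at most $T_i$.

Call a triggered trap *short* if its reload time is among $c_1,\dots,c_i$, and *long* otherwise. Consider the modified rules under which a long trap stays inactive forever after its first trigger. The plan $\rho$ remains valid under these rules: the assets that used to trigger a long trap again are now given up at the same moment.

For each eliminated asset, let $u$ be its last time on the graph, and mark the rounds between times $u-1$ and $u+1$. If the asset triggers a short trap with reload time $c$, extend this block of marked rounds to time $u+c+1$. At most $2m+\sum_{j\le i}w_jc_j$ rounds are marked. The other rounds form at most $m+1$ stretches.

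Throughout such a stretch, including its first and last time, no trap is triggered and all short traps are active. No asset is eliminated in its rounds. Apart from $s$ and $t$, the assets use only vertices without traps and long traps that were triggered earlier. We replace the stretch by the one provided by Lemma 4. This preserves the configurations and trap states at both ends.

The resulting plan saves $k$ assets and has length at most
$$2m+\sum_{j\le i}w_jc_j+m+8n(m+1)\le T_i.$$
Every long trap has reload time at least $T_i$, so under the original rules it does not become active again before this plan ends. The plan is therefore valid under the original rules. ∎

The instances of Theorem 1 have $c_{\max}=\Omega(n)$. They match the first bound of Theorem 2 up to a constant factor for every $g$. For $g=h$, they match the second bound up to a constant factor in the exponent.

Theorem 1 also shows that a plan cannot always be written out as a certificate. However, Theorem 2 ensures that its time stamps have polynomially many bits, and this is enough.

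**★ Theorem 3.** *Suppose that assets are listed explicitly and may be given up. Then Routing Plan is in NP, even if reload times are written in binary.*

## 6 Conclusions

Waiting for a trap to become dangerous again can be necessary, and these waits can compound. On planar graphs of maximum degree 3 with exponentially large reload times, saving a single asset can take $2^{\Omega(m)}$ rounds. When assets may be given up, the bounds $O(m(n+c_{\max}))$ and $O(2^mmn)$ replace the polynomial bound of [4], and membership in NP is preserved.

Our topologies contain cycles, and we do not know whether trees can force superpolynomial plans. We have not optimized the constant in the exponent. Finally, our examples separate one survivor from none. It remains open how many assets a polynomial deadline can cost in the worst case.

## A Omitted Proofs

*Proof of Lemma 4.* We use the following theorem [1]. On a connected graph with $\kappa$ vertices, every permutation of pebbles can be realized in at most $3\kappa$ steps, each of which exchanges pebbles along the edges of a matching.

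Treat assets and empty places as pebbles, and omit exchanges between two assets. Then the assets in a component $K$ of $G[U]$ can be moved onto any subset of $K$ of the right size in $3|K|$ rounds. This proves the last statement of the lemma.

For the first statement, begin with the assets that go directly from $s$ to $t$, one per round. Then handle the components one after another. Suppose that $x$ assets enter $K$ from $s$ and $y$ assets leave $K$ for $t$. Let $w=\min\{x,y\}$.

1. If $w>0$, fix an $s$–$t$ path through $K$. In each round, advance all assets on its interior, and in each of the first $w$ rounds send in one asset from $s$. Stop when $w$ assets have reached $t$. This takes between $w$ and $w+|K|$ rounds.
2. If $x>y$, another $x-y\le|K|$ assets must enter. One can enter per round: advance the assets along a shortest path from $s$ through $K$ to a nearest empty vertex of $K$.
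3. If $y>x$, another $y-x\le|K|$ assets must leave. Order $K$ by breadth-first search from a neighbor of $t$, and move the assets onto an initial segment of this order in $3|K|$ rounds. One asset can then leave per round: advance the assets along the search-tree path from the last occupied vertex to $t$.
4. Move the assets in $K$ to their final positions in $3|K|$ rounds.

The total for $K$ is at most $x+8|K|$ rounds. Summing over the components and deleting the rounds without movement proves the lemma. ∎

*Proof of Theorem 3.* By Theorem 2, a Yes-instance has a solution of length at most $20mn\cdot2^m$. Call a round of this solution *quiet* if all of the following hold:

- the same traps are active at both of its ends;
- no trap is triggered at either end;
- no asset leaves $s$, enters $t$, or is eliminated.

Each trigger affects at most three rounds, and each asset leaves $s$ at most once and reaches $t$ or $\dagger$ once. So at most $5m$ rounds are not quiet. The certificate lists these rounds explicitly, with their times in binary.

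Consider a maximal run of $\ell\ge1$ quiet rounds. The set $U$ of vertices other than $s$ and $t$ that are not active traps is constant during the run. Let $\Gamma$ be the graph whose nodes are the placements of assets in $U$, and whose edges are the rounds within $G[U]$ in which some asset moves. Loops are allowed. The graph $\Gamma$ is undirected, since such rounds can be reversed. By Lemma 4, its components have diameter at most $3n$.

The run is a walk of length $\ell$ in $\Gamma$. We claim that some nonempty walk with the same ends has length at most $\min\{\ell,9n+1\}$ and the same parity as $\ell$. If $\ell\le9n+1$, take the run itself. Otherwise, take a shortest walk between the ends.

If this walk has the wrong parity, then the component is not bipartite. Some edge then joins two nodes at equal distance from the start, which yields an odd closed walk of length at most $6n+1$ through the start. We prepend it. If the resulting walk is empty, we instead traverse the first edge of the run forward and back. This proves the claim, and the certificate contains such a walk for every run.

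The verifier computes the states of the traps from the listed trigger times. It checks the listed rounds and the number of saved assets. For each run, it checks that no trap changes state, and that the given walk is legal, is nonempty, has the right ends and parity, and is no longer than the run. All of this takes polynomial time.

Each accepted walk can be extended to the exact length of its run by traversing its first edge forward and back. Hence every accepted certificate describes a valid plan that saves at least $k$ assets. ∎
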